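\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\tE}{\widetilde{\mathbf E}}
\newcommand{\tP}{\widetilde{\mathbf P}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title[Exact zone of minimaxity of quadratic tests]{On the exact zone of asymptotic minimaxity of quadratic tests for signal detection in Gaussian white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study detection of a signal in Gaussian white noise of level $\e$. The signal lies in a ball of the Besov space $B^r_{2\infty}$ and its squared $L_2$-norm is at least $\rho_\e$. From the detection boundary up to $\rho_\e=o(\e^{40r/(20r+9)})$ we find the minimax type II error probability up to a factor $1+o(1)$, and a quadratic test attains it. This range is exact: in the rest of the moderate deviation zone no quadratic test is minimax in this sense. There we find the order of the logarithm of the loss and construct a better test.
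\end{abstract}

\subjclass[2020]{62G10, 62G20, 62M02, 60F10}
\keywords{Signal detection, asymptotic minimaxity, moderate deviations, Besov ball}

\maketitle

\section{\bf Introduction. Main Result.}

Suppose that we are given a realization of the process
\[
dY_\e(t)=\theta(t)\,dt+\e\,dw(t),\qquad t\in(0,1),\quad \e>0,
\]
where $dw$ is Gaussian white noise. Write $\theta=\sum_{j\ge1}\theta_j\phi_j$ for an orthonormal system $\phi_j$ in $L_2(0,1)$. The hypothesis $H_0:\theta=0$ is tested against
\[
H_\e:\ \theta\in Q_\e=\{\theta\in B^r_{2\infty}(P_0):\ \|\theta\|^2\ge\rho_\e\},
\]
where $\rho_\e\to0$, $r>0$, $P_0>0$ and
\[
B^r_{2\infty}(P_0)=\Big\{\theta:\ l^{2r}\sum_{j\ge l}\theta_j^2\le P_0\ \text{ for all } l\ge1\Big\}.
\]

For a test $K$, let $\alpha(K)$ and $\beta_\theta(K)$ be its error probabilities of types I and II, and let $\beta_\e(K)=\sup_{\theta\in Q_\e}\beta_\theta(K)$. Put $y_j=\e^{-1}\int\phi_j\,dY_\e$. A test is \emph{quadratic} if its critical region is $\{\sum\lambda_j(y_j^2-1)>x\}$ with $0<\sum\lambda_j^2<\infty$. Fix $\alpha\in(0,1)$ and set
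\[
\beta^*_\e=\inf\{\beta_\e(K):\alpha(K)\le\alpha\},\qquad
\beta^{\rm q}_\e=\inf\{\beta_\e(K):\alpha(K)\le\alpha,\ K\text{ quadratic}\}.
\]
These probabilities may tend to zero, so we compare them by their ratio. Tests $K_\e$ of level $\alpha$ are called \emph{strongly asymptotically minimax} if $\beta_\e(K_\e)/\beta_\e^*\to1$.

On the detection boundary $\rho_\e\asymp\e^{8r/(4r+1)}$, Ermakov \cite{er17} proved that a quadratic test is asymptotically minimax and that
\begin{equation}\label{old}
\beta_\e^*=\Phi\big(x_\alpha-(A_\e/2)^{1/2}\big)(1+o(1)).
\end{equation}
Here $\Phi$ is the standard normal distribution function, $\Phi(x_\alpha)=1-\alpha$, and $A_\e$ is defined below. Results of this kind go back to \cite{er90} for ellipsoids; see \cite{is} for wavelet Besov bodies and the general theory.

For larger $\rho_\e$ the closest work is Ermakov's paper \cite{er08} (see also \cite[Remark 1]{jn}). For Sobolev ellipsoids it gives the analogue of (\ref{old}) if $\rho_\e=o(\e^{6r/(3r+1)})$. It also gives the first term of $\log\beta^*_\e$ in the whole moderate deviation zone $\rho_\e=o(\e^{4r/(2r+1)})$. Small error probabilities of quadratic tests, and the role of the balls $B^r_{2\infty}(P_0)$ as their maxisets, are studied in \cite{er22}. Kim \cite{kim} found the separation radius for ellipsoids at prescribed small error probabilities, up to constant factors. In \cite{er90,er08,er17,kim} quadratic tests attain the lower bounds.

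We show that, for the Besov ball, strong minimaxity of quadratic tests continues well after (\ref{old}) fails, but ends strictly inside the moderate deviation zone. We find where it ends and the order of the loss beyond that point.

Put $R=\e^{-2}\rho_\e$ and $b_l=P_0\e^{-2}l^{-2r}$. Define $v=v_\e$ and $\tau_j$ by
\[
\tau_j=\min(v,\ b_j-b_{j+1}),\qquad \sum_{j\ge1}\tau_j=R,
\]
and let $k=k_\e$ be the largest $j$ with $\tau_j=v$. The numbers $\e^2\tau_j$ are the exact form of the extremal sequence $\kappa_j^2$ of \cite{er17}. (In the preprint of \cite{er17} the factor $2r$ in that sequence and the sign of the exponent in the definition of the ball are misprinted.) Let $\gamma_j>0$ solve $\gamma_j(1+\gamma_j)=\tau_j$. Denote
\[
A_\e=\sum\tau_j^2,\qquad \sigma^2=\frac12\sum\gamma_j^2,\qquad \Lambda_\e=A_\e^{5/3}k_\e^{-4/3},
\]
\begin{equation}\label{B}
B_\e=\Phi(x_\alpha-\sigma)\exp\Big\{-\frac12\sum_{j\ge1}\Big(\log(1+\gamma_j)-\gamma_j+\frac{\gamma_j^2}2\Big)\Big\}.
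\end{equation}

We use two tests. The quadratic test $L_\e$ rejects $H_0$ if
\[
T=\frac12\sum\gamma_j(y_j^2-1)>t,
\]
with $t$ chosen so that $\alpha(L_\e)=\alpha$. For the second one put $m_\e=\lceil(kv)^{2/3}\rceil$ and $a_j=m_\e^{-1/2}\sin(2\pi(j-k)/m_\e)$. For integers $1\le\nu\le k/m_\e$ let
\[
J_\nu=\{j:\ k+\nu m_\e<j\le k+(\nu+1)m_\e\},\qquad Z_\nu=\sum_{j\in J_\nu}a_j(y_j^2-1).
\]
The test $L'_\e$ rejects $H_0$ if
\[
T+U>t+c_2\Lambda_\e,\qquad U=c_1v^2\sum_\nu(\cos Z_\nu-\E_0\cos Z_\nu).
\]

\begin{thm}\label{t1}
Let
\begin{equation}\label{zone}
\liminf_{\e\to0}A_\e>0,\qquad A_\e=o(k_\e).
\end{equation}
\begin{itemize}
\item[(i)] We have $\beta_\e(L_\e)=B_\e(1+o(1))$ and $\beta_\e^{\rm q}=B_\e(1+o(1))$.
\item[(ii)] If $\Lambda_\e\to0$, then $\beta_\e^*=B_\e(1+o(1))$.
\item[(iii)] If $\liminf\Lambda_\e>0$, there are $c_1,c_2,C>0$ such that, for all small $\e$, we have $\alpha(L'_\e)\le\alpha$ and
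\[
B_\e\exp\{-C\Lambda_\e\}\le\beta^*_\e\le\beta_\e(L_\e')\le B_\e\exp\{-c_2\Lambda_\e\}.
\]
\end{itemize}
Thus strongly asymptotically minimax quadratic tests exist if and only if $A_\e=o(k_\e^{4/5})$.
\end{thm}

\begin{cor}\label{c1}
Under (\ref{zone}), formula (\ref{old}) holds if and only if $A_\e=o(k_\e^{1/3})$.
\end{cor}

The setting of \cite{er17} is the case of bounded $A_\e$. In (iii) we determine the order of $\log(\beta^{\rm q}_\e/\beta^*_\e)$, but not its constant.

\smallskip
\noindent{\sl Example.} The definitions give $kv\sim2rb_k$ and $R\sim(2r+1)b_k$. Hence
\[
k_\e\sim\Big(\frac{(2r+1)P_0}{\rho_\e}\Big)^{\frac1{2r}},\qquad
A_\e\sim\frac{8r^2}{(2r+1)(4r+1)}\,\frac{\rho_\e^2}{\e^4k_\e},\qquad
\Lambda_\e^3\asymp\e^{-20}\rho_\e^{10+\frac9{2r}}.
\]
Let $\rho_\e=\e^{s}$. Then (\ref{zone}) means $\frac{4r}{2r+1}<s\le\frac{8r}{4r+1}$. Formula (\ref{old}) is true exactly for $s>\frac{6r}{3r+1}$, and quadratic tests can be strongly minimax exactly for $s>\frac{40r}{20r+9}$.

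\smallskip
The idea of the proof is as follows. After Cram\'er's change of measure, the extremal signal gives $y_j^2$ the same mean as under $H_0$, but a variance smaller by a quantity of order $v^2$. The statistic $U$ detects this deficit. The Gaussian prior of \cite{pin,er90} hides it, but then the partial sums of $\theta_j^2-\tau_j$ form a random walk, whereas $Q_\e$ forces them to be nonnegative from index $k$ on. We therefore construct a prior which looks Gaussian through the noise and whose partial sums have only small negative values. The construction combines L\'evy's midpoint scheme with moment matching (cf.\ \cite{lns}). We also use reverse hypercontractivity, following an idea used for converse bounds in \cite{lhv}.

Below, $c$ and $C$ are positive constants which do not depend on $\e$ and may change from line to line. The index $\e$ is often dropped, and $\e$ is assumed small.

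\section{\bf Proof of Theorem \ref{t1}}

Replace $\theta$ by $\theta/\e$. Then $y_j=\theta_j+\xi_j$ with independent standard normal $\xi_j$, and
\[
Q=\Big\{\theta:\ \|\theta\|^2\ge R,\ \sum_{j\ge l}\theta_j^2\le b_l\text{ for all }l\Big\}.
\]
The point $\theta^*=(\tau_j^{1/2})$ belongs to $Q$. The definitions and (\ref{zone}) give
\begin{equation}\label{ord}
k\to\infty,\quad v\to0,\quad R\asymp kv,\quad \sigma^2\asymp A\asymp kv^2\ge c,\quad \Lambda\asymp(kv^{10})^{1/3}=o(\sigma),
\end{equation}
\begin{equation}\label{tau}
\begin{gathered}
\tau_j\asymp v(1+j/k)^{-2r-1},\qquad 0\le\tau_j-\tau_{j+1}\le C\tau_j/j,\\
\tau_j-\tau_{j+1}\ge cv/k\quad\text{for }k<j\le3k.
\end{gathered}
\end{equation}
Put $q_j=(1+\gamma_j)^{-1}$. Relations (\ref{tau}) also hold for $\gamma_j$ and for $1-q_j$. The Berry--Esseen theorem gives
\begin{equation}\label{quant}
t=\sigma x_\alpha+O\Big(\sigma^{-2}\sum\gamma_j^3\Big)=\sigma x_\alpha+o(1).
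\end{equation}
In proving limit relations we pass to subsequences whenever this is convenient.

Let $\tP_\theta$ be the law under which the $y_j$ are independent $N(q_j\theta_j,q_j)$. Denote
\[
I=\frac12\sum\big(\gamma_j^2+\log(1+\gamma_j)-\gamma_j\big),\qquad
\Delta=\Delta(\theta)=\frac12\sum(1-q_j)(\theta_j^2-\tau_j),
\]
and $s_l=\sum_{j\le l}(\theta_j^2-\tau_j)$.

\begin{lemma}\label{l1}
We have $d\PP_\theta=\exp\{T-I-\Delta(\theta)\}\,d\tP_\theta$. If $\theta\in Q$, then $s_l\ge0$ for $l\ge k$, and
\[
0\le\tE_\theta T\le\Delta,\qquad \|\theta\|^2\le R+C\Delta/v,\qquad \sum_{k<l\le3k}s_l\le Ck\Delta/v.
\]
\end{lemma}

Put $G=B_\e e^{I-\sigma x_\alpha}$. With $\varphi=\Phi'$, we have
\[
G=e^{\sigma^2/2-\sigma x_\alpha}\Phi(x_\alpha-\sigma)=\frac1\sigma\int_0^\infty e^{-z}\varphi(x_\alpha-z/\sigma)\,dz\asymp\frac1\sigma.
\]

\begin{lemma}\label{l2}
Let $S=S'+\sum_{j\in J}\lambda_jy_j^2$, where $|J|\ge ck$ and $\lambda_j\ge cv$. Suppose that the $y_j$, $j\in J$, are independent normal variables with arbitrary means and with variances at least $1/2$, and that $S'$ is independent of them. Then the density of $S/\sigma$ and its derivative are bounded by $C$. In particular, $\E[e^{S-x};S\le x]\le CG$ for all $x$.

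If also $S/\sigma\Rightarrow N(0,1)$, then this density tends to $\varphi$ uniformly, and
\[
\E[e^{S-x};S\le x]=G(1+o(1))\qquad\text{for }x=\sigma(x_\alpha+o(1)).
\]
\end{lemma}

The next three lemmas describe the tests.

\begin{lemma}\label{l3}
We have $\beta_\e(L_\e)=B_\e(1+o(1))$.
\end{lemma}

\begin{lemma}\label{l4}
Let $\sigma\to\infty$. Any quadratic tests $K_\e$ with $\alpha(K_\e)\le\alpha$ satisfy $\beta_{\theta^*}(K_\e)\ge B_\e(1+o(1))$.
\end{lemma}

\begin{lemma}\label{l5}
Let $\liminf\Lambda>0$. For suitable $c_1,c_2>0$ we have $\alpha(L'_\e)\le\alpha$ and $\beta_\e(L_\e')\le B_\e e^{-c_2\Lambda}$.
\end{lemma}

The main step of the lower bound is the following nonasymptotic statement. Its constants are absolute.

\begin{lemma}\label{l6}
Let $u_0>0$ be small enough. Let $M\ge1$ and $N$ be powers of two, $4\le N\le u_0^{-4}$, and let $n=NM$. There is a random vector $\eta\in\mathbb R^n$ whose partial sums $D_l=\sum_{j\le l}(\eta_j^2-1)$ satisfy
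\begin{equation}\label{sim}
D_n=0,\qquad \E D_l=0,\qquad \E\max_{l\le n}(-D_l)\le C\big(u_0M^{1/2}+u_0^{-7/4}\big),
\end{equation}
and which has the following property. If $0<u\le u_0$ and $\xi$ is an independent standard normal vector, then the total variation distance between the laws of $u^{1/2}\eta+\xi$ and $(1+u)^{1/2}\xi$ is at most $Cu^2N^{1/2}$.
\end{lemma}

Let $k_0$ be the largest power of two with $b_{k_0}\ge2R$. Then $ck\le k_0\le k$.

\begin{lemma}\label{l7}
Fix a small $\delta>0$. There are a prior $\pi$ on $Q$ and nonnegative statistics $W_1$ and $W_2$, depending on $(y_j)_{j\le k_0}$ and on $(y_j)_{j>k_0}$ respectively, such that
\[
\int\frac{d\PP_\theta}{d\PP_0}\,d\pi\ge\exp\{T-I-W_1-W_2\},\qquad
\E_0(W_1+W_2)\le C(\delta+\delta^{-2}\Lambda)+o(1).
\]
The constant $C$ does not depend on $\delta$.
\end{lemma}

We now deduce the theorem. Put $W=W_1+W_2$. The event $\{x<T\le x+W\}$ is covered by the two events $\{x<T\le x+2W_i\}$. For each of them, condition on the coordinates that determine $W_i$ and apply the density bound of Lemma \ref{l2} to the other coordinates. This gives
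\begin{equation}\label{cdf}
0\le\PP_0(T-W\le x)-\PP_0(T\le x)\le C\sigma^{-1}\E_0W\qquad\text{for all }x.
\end{equation}
Let $\alpha(K)\le\alpha$. By Lemma \ref{l7},
\begin{equation}\label{bayes}
\beta_\e(K)\ge\E_0\big[(1-K)e^{T-W-I}\big].
\end{equation}
The function $\min(1,e^x)$ increases from $0$ to $1$. So (\ref{cdf}), (\ref{bayes}) and Lemma \ref{l2} give
\begin{align*}
e^{I-t}\beta_\e(K)+\alpha&\ge\E_0\min(1,e^{T-W-t})\ge\E_0\min(1,e^{T-t})-C\sigma^{-1}\E_0W\\
&\ge\alpha+G\big(1+o(1)-C\E_0W\big).
\end{align*}
If $\Lambda\to0$, this and (\ref{quant}) yield $\liminf\beta_\e^*/B_\e\ge1-C\delta$. Since $\delta$ is arbitrary, (ii) follows by Lemma \ref{l3}.

Let $\liminf\Lambda>0$ and fix $\delta$, so that $\E_0W\le C\Lambda$. Take $z=C_1\Lambda=o(\sigma)$ with large $C_1$. By Lemma \ref{l2} and (\ref{cdf}),
\[
\PP_0(T-W>t-z)\ge\alpha+(cz-C\Lambda)/\sigma\ge\alpha+1/\sigma.
\]
Then (\ref{bayes}) gives $\beta_\e(K)\ge\sigma^{-1}e^{t-z-I}\ge B_\e e^{-C\Lambda}$. With Lemma \ref{l5} this proves (iii).

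If $\sigma\to\infty$, (i) follows from Lemmas \ref{l3} and \ref{l4}. If $\sigma$ is bounded, then $\Lambda\to0$, and (i) follows from Lemma \ref{l3} and (ii). The last assertion of the theorem follows from (i)--(iii) applied along subsequences. \qed

\smallskip
\noindent{\sl Proof of Corollary \ref{c1}.} Put $V=\sum\tau_j^3\asymp kv^3$. Then $A/2-\sigma^2\sim V$, and the exponent in (\ref{B}) is $-(1+o(1))V/6$. If $\sigma$ is bounded, then $V\to0$. As $z\to\infty$, the derivative of $\log\Phi(x_\alpha-z)$ is $-z(1+o(1))$. So, whether $\sigma$ is bounded or tends to infinity,
\[
\log B_\e-\log\Phi\big(x_\alpha-(A/2)^{1/2}\big)=V/3+o(1+V).
\]
Since $\Lambda=o(1+V)$, Theorem \ref{t1} gives $\log(\beta_\e^*/B_\e)=o(1+V)$. Hence (\ref{old}) is equivalent to $V\to0$, that is, to $A=o(k^{1/3})$. \qed

\section{\bf Proof of Lemmas}

\noindent{\sl Proof of Lemma \ref{l1}.} The first assertion follows by completing the square in each coordinate and using $(1-q_j)\tau_j=\gamma_j^2$. For $\theta\in Q$ and $l\ge k$,
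\[
s_l=(\|\theta\|^2-R)+\Big(b_{l+1}-\sum_{j>l}\theta_j^2\Big)\ge\|\theta\|^2-R\ge0.
\]
The $q_j$ are constant for $j\le k$, so summation by parts gives
\[
2\Delta=\sum_{l\ge k}(q_{l+1}-q_l)s_l.
\]
With (\ref{tau}) this proves the last two bounds. Since $q_j^2\tau_j=1-q_j$, we have $2\tE_\theta T=\sum q_j(1-q_j)(\theta_j^2-\tau_j)$. The derivative of $q(1-q)$ lies in $[-1,0]$ for $1/2\le q\le1$. Summation by parts therefore gives $0\le\tE_\theta T\le\Delta$. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{l2}.} For $j\in J$ and real $z$ we have $|\E e^{\ii zy_j^2}|\le(1+z^2)^{-1/4}$. By (\ref{ord}) and Bernoulli's inequality,
\[
|\E e^{\ii zS/\sigma}|\le(1+cz^2/k)^{-ck}\le(1+c'z^2)^{-2}.
\]
Fourier inversion and dominated convergence give the assertions on the density $f$ of $S/\sigma$. It remains to write
\[
\E[e^{S-x};S\le x]=\sigma^{-1}\int_0^\infty e^{-z}f\big((x-z)/\sigma\big)\,dz.
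\]
\qed

\medskip
\noindent{\sl Proof of Lemma \ref{l3}.} By Lemmas \ref{l1}, \ref{l2} and (\ref{quant}),
\[
\beta_\theta(L_\e)=e^{t-I-\Delta}\,\tE_\theta[e^{T-t};T\le t]\le CB_\e e^{-\Delta}.
\]
It is therefore enough to consider families $\theta\in Q$ with bounded $\Delta$. For them $\tE_\theta T=O(1)$ and $\|\theta\|^2\le Ckv=o(k)$.

Under $\tP_\theta$ the $j$th summand of $T$ has variance $\gamma_j^2(q_j^2/2+q_j^3\theta_j^2)$. Its fourth cumulant is at most $Cv^2$ times this variance. Thus the variance of $T$ is $\sigma^2(1+o(1))$, and any $o(k)$ summands have total variance $o(\sigma^2)$. So Lyapunov's condition holds, and it still holds if the summands are grouped into blocks of length $o(k)$.

If $\sigma\to\infty$, then $T/\sigma\Rightarrow N(0,1)$, and Lemma \ref{l2} gives $\beta_\theta(L_\e)=B_\e e^{-\Delta}(1+o(1))$. If $\sigma$ is bounded, then $B_\e\sim\Phi(x_\alpha-\sigma)$. In this case $\tE_\theta T\ge0$ and $\tE_\theta T\le\Delta$ give, with $S=T-\tE_\theta T$,
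\[
\beta_\theta(L_\e)\le e^{-I}\,\tE_\theta[e^{S};S\le t]=B_\e(1+o(1)),
\]
with equality at $\theta^*$. Since $\Delta\ge0$ on $Q$ and $\Delta(\theta^*)=0$, the lemma follows in both cases. \qed

\medskip
The next two proofs use the functions
\[
\psi_q(z)=-z-\frac12\log(1-2qz)+\frac{(1-q)z}{1-2qz}.
\]
We have $\log\E_0e^{z(y_j^2-1)}=\psi_1(z)$ and
\begin{equation}\label{cum}
\log\tE_\theta e^{z(y_j^2-1)}=\psi_{q_j}(z)+\frac{q_j^2z}{1-2q_jz}(\theta_j^2-\tau_j).
\end{equation}
Differentiation in $q$ shows that, for real $x$,
\begin{equation}\label{psi}
\psi_q(\ii x)-\psi_1(\ii x)=x^2\int_q^1\frac{2(1-p)\,dp}{(1-2\ii px)^2}.
\end{equation}
The right-hand side has modulus at most $x^2(1-q)^2$, and it equals $x^2(1-q)^2(1+O(|x|))$.

\medskip
\noindent{\sl Proof of Lemma \ref{l4}.} Write $\tP=\tP_{\theta^*}$. We begin with a remark.

$(*)$ \emph{Let $V=\sum\lambda_j(y_j^2-1)$ with $\sum\lambda_j^2\le C$ and $\sum\lambda_j\gamma_j=o(\sigma)$. Along subsequences, $(T/\sigma,V)$ has the same limit law under $\PP_0$ and $\tP$, and this law has independent components.}

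Indeed, by (\ref{psi}) the logarithms of the two characteristic functions differ by $O(v^2)$. Independence follows from $\max\gamma_j/\sigma\to0$ and
\[
\psi_1(\ii x+\ii x')-\psi_1(\ii x)-\psi_1(\ii x')=-2xx'+O\big(|xx'|(|x|+|x'|)\big).
\]

We may assume that $K_\e$ rejects if $T'=\frac12\sum\gamma_j'(y_j^2-1)>t'$, where $\|\gamma'\|=\|\gamma\|$. We may also assume that $\alpha(K_\e)=\alpha$ and that
\begin{equation}\label{q1}
\beta_{\theta^*}(K_\e)=e^{-I}\,\tE[e^T;T'\le t']\le B_\e.
\end{equation}
Put $d=\gamma'-\gamma$. We first show that $\|d\|=o(\sigma)$.

By Chebyshev's inequality $t'/\sigma$ is bounded. Let $t'/\sigma\to x'$ and $\langle\gamma,\gamma'\rangle/\|\gamma\|^2\to\varrho$. By $(*)$ we may assume that, under both measures, $(T,T')/\sigma\Rightarrow(X,X')$ with $X'=\varrho X+Y$. Here $X$ is standard normal and $Y$ is independent of $X$. Since fourth moments are bounded, $Y$ has variance $1-\varrho^2$. The characteristic function of $X'$ is at most $(1+2z^2)^{-1/4}$ in modulus, so $X'$ has no atoms.

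By (\ref{q1}), $\tP(T'\le t',\,T>t)\le C/\sigma\to0$. Hence $\{X'\le x'\}\subset\{X\le x_\alpha\}$ almost surely. Both events have probability $1-\alpha$, so they coincide almost surely. Conditioning on $Y$, we see that $\varrho>0$ and $Y=x'-\varrho x_\alpha$. Thus $Y$ is constant, $\varrho=1$, and $\|d\|=o(\sigma)$.

Put $\kappa=1+2\|d\|=o(\sigma)$ and $V=(T'-T)/\kappa$. The Berry--Esseen theorem gives
\[
t'=\sigma x_\alpha+O(v+\|d\|^3/\sigma^2)=\sigma x_\alpha+o(\kappa).
\]
Since $\langle\gamma,d\rangle=-\|d\|^2/2$, remark $(*)$ applies to $V$. The coefficients of $V$ have $\ell_2$-norm at most $1/4$, so $\tE e^{-3V/2}\le C$. Consequently $T'/\sigma\Rightarrow N(0,1)$ both under $\tP$ and under the probability measure proportional to $e^{-V}d\tP$.

Both measures are Gaussian products with variances at least $1/2$. Also $\gamma_j'\ge\gamma_1/2$ for at least $k/2$ indices. So Lemma \ref{l2} applies to $T'$ under both measures. Let $\mu$ be the probability measure proportional to $e^{T'}\mathbf 1\{T'\le t'\}\,d\tP$. We obtain $\E_\mu e^{-V}=(1+o(1))\tE e^{-V}$, and by Jensen's inequality
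\[
\beta_{\theta^*}(K_\e)=e^{t'-I}G(1+o(1))\,\E_\mu e^{-\kappa V}\ge B_\e\exp\{\kappa\log\tE e^{-V}-o(\kappa)\}.
\]
We have $\psi_{q_j}(0)=\psi_{q_j}'(0)=0$ and $\psi_{q_j}''\ge c$ on $[-1/4,1/4]$. So the last exponent is at least $c\|d\|^2/\kappa-o(\kappa)$. Its lower limit is nonnegative, whether $\|d\|$ is bounded or tends to infinity. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{l5}.} Write $m=m_\e$. We have $\sigma\to\infty$, $m\to\infty$, $m=o(k)$ and $v^4k/m\asymp\Lambda$.

\emph{1. The mean of $U$.} On each block $\sum a_j=0$ and $\sum a_j^2=1/2$, so $\E_0e^{\ii Z_\nu}\to e^{-1/2}$. By (\ref{psi}), uniformly in $\nu$,
\[
\tE_{\theta^*}\cos Z_\nu-\E_0\cos Z_\nu=(e^{-1/2}+o(1))\sum_{j\in J_\nu}a_j^2(1-q_j)^2\asymp v^2.
\]
Hence $\tE_{\theta^*}U\asymp c_1\Lambda$.

Let $\theta\in Q$ and $e_j=\ii q_j^2a_j/(1-2\ii q_ja_j)$. These numbers vanish at the points $k+\nu m$, and $|e_j-e_{j+1}|\le Cm^{-3/2}$. The exponential function is $1$-Lipschitz in the left half-plane. So (\ref{cum}), summation by parts and Lemma \ref{l1} give
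\begin{align*}
\sum_\nu\big|\tE_\theta e^{\ii Z_\nu}-\tE_{\theta^*}e^{\ii Z_\nu}\big|
&\le\sum_\nu\Big|\sum_{j\in J_\nu}e_j(s_j-s_{j-1})\Big|\\
&\le Cm^{-3/2}\sum_{k<l\le3k}s_l\le C\Delta/v^2.
\end{align*}
Thus $|\tE_\theta U-\tE_{\theta^*}U|\le Cc_1\Delta$. Choose first $c_1$ and then $c_2$ small. By Hoeffding's lemma,
\begin{equation}\label{hoef}
\tE_\theta e^{-U}\le\exp\{-cc_1\Lambda+Cc_1\Delta+Cc_1^2\Lambda\}\le\exp\{-3c_2\Lambda+\Delta/2\}.
\end{equation}

\emph{2. Asymptotic independence.} Consider $\tP_\theta$ with $\theta\in Q$, or $\PP_0$ with $\theta=0$. On the imaginary axis, the second derivative of the cumulant generating function of $y_j^2$ is $2+O(v+|z|+\theta_j^2)$. Therefore, for $j\in J_\nu$,
\[
\operatorname{Cov}(y_j^2,e^{\ii Z_\nu})=\big[2\ii a_j+O\big(|a_j|(v+|a_j|+\theta_j^2)\big)\big]\,\E e^{\ii Z_\nu}.
\]
Within a block $\gamma_j$ varies by at most $Cvm/k$. Also $\sum_{j>k}\theta_j^2\le Ckv$. Summing, we get
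\[
\sigma^{-1}|\operatorname{Cov}(T,U)|\le C\sigma^{-1}v^3km^{-1/2}\big(m/k+v+m^{-1/2}\big)=o(\Lambda^{1/2}).
\]
Suppose that $\Lambda$ and $\Delta$ are bounded. The summands of $U$ are $O(v^2)$, and $U$ has bounded exponential moments by Step 1 and Hoeffding's lemma. Lyapunov's condition for the blocks of $T$ holds as in the proof of Lemma \ref{l3}. So every limit law of $(T/\sigma,U)$ is Gaussian with independent components. The same holds for $(T_2/\sigma,U)$, where $T_2$ is the part of $T$ with $j>k$.

\emph{3. Type I error.} Put $t_1=t+c_2\Lambda$, and let $f$ be the density of $T-T_2$ under $\PP_0$. This variable is independent of $(T_2,U)$, and $\E_0U^2\le C\Lambda$. By Lemma \ref{l2} and Taylor's formula,
\[
\PP_0(T+U\le t_1)=\PP_0(T\le t_1)-\E_0[f(t_1-T_2)U]+O(\Lambda/\sigma^2).
\]
The first term is at least $1-\alpha+c\Lambda/\sigma$. We claim that the second is $o(\Lambda/\sigma)$. If $\Lambda\to\infty$, this follows from $f\le C/\sigma$. If $\Lambda$ is bounded, it follows from Step 2, because $\E_0U=0$ and the functions $x\mapsto\sigma f(t_1-\sigma x)$ are uniformly bounded and uniformly Lipschitz. Hence $\alpha(L'_\e)\le\alpha$.

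\emph{4. Type II error.} Let $\widehat\PP_\theta$ be the probability measure proportional to $e^{-U}d\tP_\theta$, and put $S=T+U$. By Lemma \ref{l1},
\[
\beta_\theta(L_\e')=e^{t_1-I-\Delta}\;\tE_\theta e^{-U}\;\widehat\E_\theta[e^{S-t_1};S\le t_1].
\]
Lemma \ref{l2} applies with $J=\{1,\dots,k\}$. With (\ref{hoef}) it gives
\[
\beta_\theta(L'_\e)\le CB_\e\exp\{-2c_2\Lambda-\Delta/2\}.
\]
This suffices for families with $\Lambda+\Delta\to\infty$. If $\Lambda+\Delta$ is bounded, Step 2 shows that $S/\sigma\Rightarrow N(0,1)$ under $\widehat\PP_\theta$. Then $C$ can be replaced by $1+o(1)$, which again suffices because $\liminf\Lambda>0$. \qed

\medskip
For the last two lemmas we need special cases of the inequalities of Nelson \cite{nel} and Borell \cite{bor}.

\begin{proposition}\label{p1}
Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$, and let
$O_\varrho f(y)=\int f(\varrho y+(1-\varrho^2)^{1/2}z)\,d\mu(z)$. Then
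$\|O_{1/\sqrt3}f\|_{L_4(\mu)}\le\|f\|_{L_2(\mu)}$. For bounded $f\ge0$,
\[
\int\log O_{1/\sqrt2}f\,d\mu\ge2\log\int f^{1/2}\,d\mu.
\]
\end{proposition}

\noindent{\sl Proof of Lemma \ref{l6}.}
\emph{1. Construction.} A \emph{configuration} is a partition of $\{1,\dots,n\}$ into intervals $J$, called blocks, with intensities $e_J>0$. Given a configuration, the subvectors $\eta_J$ are independent and uniform on the spheres $\|\eta_J\|^2=e_J|J|$. We construct a random configuration.

Start with $N$ blocks of length $M$ and intensity $1$. If $M<u_0^{-3}$, stop. Otherwise put
\[
m_i=2^{-i}M,\qquad g_i=2^{\lfloor i/2\rfloor},\qquad p_i=4u_0^2\,2^{4i/5}.
\]
Let $i_*$ be the first $i$ with $p_i>1$. Then $2^{i_*}\asymp u_0^{-5/2}$ and $m_{i_*}\ge1$. At stage $i=0,\dots,i_*-1$ we halve all the blocks, in the following way. We omit the index $i$.

Collect the blocks, which have length $m$, into groups of $g$ consecutive blocks, and arrange the groups in a circle. Their number is divisible by four. The stage has four rounds, one for each residue modulo four. In a round, the groups whose numbers have this residue are \emph{active}. An active group and its two neighbours form a \emph{triple}. The triples of a round are disjoint. Put
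\[
\omega=(1+m/2)^{-1/2},\qquad H=2(m/p)^{1/2}.
\]
Independently for each triple, draw a Bernoulli variable $\zeta$ with mean $p$ and make two changes.
\begin{itemize}
\item Halve each block $J$ of the active group. Give the halves the intensities $e_J(1\pm\zeta\omega p^{-1/2})$, in an order chosen by an independent fair coin for each block.
\item Add $(\zeta-p)H/(gm)$ to all intensities in the left neighbour, and subtract it from all intensities in the right neighbour.
\end{itemize}
As long as the intensities are at most $2$, a round changes them by at most $3(mp)^{-1/2}$. We have
\[
\sum_{i<i_*}(m_ip_i)^{-1/2}\le C2^{i_*/10}u_0^{-1}M^{-1/2}\le Cu_0^{1/4}.
\]
So all intensities stay in $[1/2,2]$. The vector $\eta$ is drawn from the final configuration.

\emph{2. Partial sums.} Let $e(j)$ be the intensity at coordinate $j$. The changes of $e(j)$ in one triple sum to zero. So they have the form $\chi(j)-\chi(j-1)$ for a function $\chi$ on $\mathbb Z/n\mathbb Z$ which vanishes outside the triple. Clearly $\E\chi(j)=0$.

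On the neighbours, $\chi$ lies between $0$ and $(\zeta-p)H$. On the active group,
\[
\chi\ge(\zeta-p)H-\zeta m\omega p^{-1/2}\ge-pH.
\]
Thus $\chi\ge-pH$ everywhere. The sum $\Psi$ of all these functions satisfies $\E\Psi(j)=0$ and
\[
\Psi\ge-8\sum_i(m_ip_i)^{1/2}\ge-Cu_0M^{1/2}.
\]
For the final configuration put $\bar D_l=\sum_{j\le l}(e(j)-1)=\Psi(l)-\Psi(0)$. Then $\bar D_n=0$, $\E\bar D_l=0$ and $\E\max_l(-\bar D_l)\le Cu_0M^{1/2}$.

Given the configuration, $D_l-\bar D_l$ is centred and vanishes at the ends of the blocks. On a block of length $m$ write $\eta_J=(e_Jm)^{1/2}z/\|z\|$ with standard normal $z$. Since $\|z\|$ and $z/\|z\|$ are independent, the value of $D-\bar D$ at the $l$th point of the block is
\[
e_J\,\E\Big[\sum_{j\le l}z_j^2-\frac lm\|z\|^2\ \Big|\ \frac z{\|z\|}\Big].
\]
By the inequalities of Jensen, Doob and Marcinkiewicz--Zygmund, its maximal modulus over the block has $26$th moment at most $Cm^{13}$. So, with $m$ the final block length,
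\[
\E\max_l|D_l-\bar D_l|\le Cm^{1/2}(n/m)^{1/26}.
\]
If $M\ge u_0^{-3}$, then $m\le Cu_0^{5/2}M$ and $n/m\le Cu_0^{-13/2}$, and the bound is $Cu_0M^{1/2}$. Otherwise it is at most $Cu_0^{-3/2-2/13}\le Cu_0^{-7/4}$. This proves (\ref{sim}).

\emph{3. One block.} Let $y=u^{1/2}\eta+\xi$. Fix a block $J$ and $e\in[1/2,2]$. Take as reference measure the law of independent $N(0,1+ue)$ coordinates. Below, densities, means and $L_2$-norms refer to reference measures of this kind. Put $h=|J|/2$ and $\lambda=ue/(1+ue)\le2u$.

The variable $X=h^{-1/2}\big(\sum_Jy_j^2/(2+2ue)-h\big)$ has a standardized gamma law. Its orthonormal (Laguerre) polynomials satisfy $\ell_0=1$, $\ell_1(x)=x$ and
\[
x\ell_d=\varkappa_d\ell_{d+1}+2dh^{-1/2}\ell_d+\varkappa_{d-1}\ell_{d-1},\qquad \varkappa_d^2=(d+1)(1+d/h).
\]
Here $\varkappa_d\ge\max\{(d+1)^{1/2},\,dh^{-1/2},\,\varkappa_{d-1}\}$. By induction on $d$, the coefficient of $x^l$ in $\ell_d$ is at most $4^d/\sqrt{l!}$ in modulus.

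As a function of $y_J$, $\ell_d(X)$ is a polynomial of degree $2d$. By rotation invariance it is orthogonal to all polynomials of lower degree. In standardized coordinates it is therefore an eigenfunction of $O_{\sqrt\lambda}$ with eigenvalue $\lambda^d$. If the block has intensity $e(1+xh^{-1/2})$, the density of $y_J$ is bounded and radial, and so it equals
\begin{equation}\label{lag}
f(x)=\sum_{d\ge0}\lambda^d\ell_d(x)\ell_d(X)=\sum_{l\ge0}f_lx^l.
\end{equation}
The functions $f_0-1,f_1,f_2,\dots$ have mean zero. The bound on the coefficients and $\ell_1(0)=0$ give
\begin{equation}\label{coef}
\|f_0-1\|\le Cu^2,\qquad\|f_l\|\le(Cu)^l/\sqrt{l!}\quad(l\ge1).
\end{equation}
Thus $f$ extends to an entire $L_2$-valued function, and $\|f(x)\|^2=1+\|f(x)-1\|^2$ for complex $x$. For two blocks of equal length, the coefficients $\bar f_l$ of $f(x)\otimes f(-x)$ have the same properties, with a larger $C$.

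\emph{4. One triple.} Condition on the configuration before a round. On each of its blocks take the reference measure with $e=e_J$. Let $F$ and $F'$ be the densities of $y$ on a triple before and after the round. Put
\[
\delta_1=u^2g^{1/2},\qquad\delta_2=u(gp)^{-1/2}.
\]
Our choice of $p$ and $g$ gives $\delta_1/p\le1/4$ and $\delta_2\le1/2$.

The two neighbours contain at most $4g$ blocks. If their intensities are shifted by $\pm zH/(gm)$, their joint density is $\mathcal R(z)=\bigotimes_Jf^J(zx_J)$. Here $f^J$ is the function (\ref{lag}) of the block $J$, and $|x_J|\le3g^{-1}p^{-1/2}$. For complex $|z|\le1/\delta_2$, (\ref{coef}) gives $\|f^J(zx_J)-1\|^2\le C/g$, and so $\|\mathcal R(z)\|\le C$. By Cauchy's estimates, the $l$th Taylor coefficient of $\mathcal R$ has norm at most $C\delta_2^l$. Hence
\begin{equation}\label{ramp}
\begin{gathered}
\|\mathcal R(1-p)-\mathcal R(0)\|\le C\delta_2,\\
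\|p\mathcal R(1-p)+(1-p)\mathcal R(-p)-\mathcal R(0)\|\le Cp\delta_2^2.
\end{gathered}
\end{equation}

For a block $J$ of the active group, let $\bar f_l$ correspond to its two halves, and put
\[
\mathcal S_J(z)=\sum_{l\ge0}\bar f_{2l}\,(m\omega^2z/4)^l,\qquad\mathcal S(z)=\bigotimes_J\mathcal S_J(z).
\]
Given $\zeta$, the density on the active group after the round is $\mathcal S(\zeta/p)$. For $|z|\le1/\delta_1$ we have $\|\mathcal S_J(z)-1\|^2\le C/g$. As before, the $l$th Taylor coefficient of $\mathcal S$ has norm at most $C\delta_1^l$. Hence
\begin{equation}\label{split}
\begin{gathered}
\|\mathcal S(1/p)-\mathcal S(0)\|\le C\delta_1/p,\\
\|p\mathcal S(1/p)+(1-p)\mathcal S(0)-\mathcal S(1)\|\le C\delta_1^2/p.
\end{gathered}
\end{equation}

Before the round, $\eta_J$ is uniform on a sphere. This is the same as giving the halves the intensities $e_J(1\pm V)$, where $(1+V)/2$ has the beta law with parameters $m/4,m/4$. The variable $V$ is symmetric, $\E V^2=\omega^2$ and $\E V^{2l}\le(2l-1)!!\,\omega^{2l}$. So the density on $J$ is $\sum_l\bar f_{2l}(m/4)^l\,\E V^{2l}$. Its terms with $l=0,1$ agree with those of $\mathcal S_J(1)$. By (\ref{coef}) the two functions differ by at most $Cu^4$ in norm, and both have norm at most $1+Cu^4$. Replacing the $g$ factors one at a time, we find that the density $F_a$ on the active group before the round satisfies
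\begin{equation}\label{sph}
\|F_a-\mathcal S(1)\|\le Cgu^4=C\delta_1^2.
\end{equation}

Now $F=F_a\otimes\mathcal R(0)$ and
\[
F'=p\,\mathcal S(1/p)\otimes\mathcal R(1-p)+(1-p)\,\mathcal S(0)\otimes\mathcal R(-p).
\]
Therefore
\begin{align*}
F'-F={}&p\,[\mathcal S(1/p)-\mathcal S(0)]\otimes[\mathcal R(1-p)-\mathcal R(0)]\\
&+\mathcal S(0)\otimes[p\mathcal R(1-p)+(1-p)\mathcal R(-p)-\mathcal R(0)]\\
&+[p\mathcal S(1/p)+(1-p)\mathcal S(0)-F_a]\otimes\mathcal R(0).
\end{align*}
By (\ref{ramp})--(\ref{sph}),
\begin{equation}\label{L2}
\|F'-F\|^2\le C\Big(\delta_1\delta_2+p\delta_2^2+\frac{\delta_1^2}p\Big)^2\le Cu^4\Big(\frac{u^2}p+\frac1{g^2}+\frac{g^2u^4}{p^2}\Big).
\end{equation}

We pass to the Hellinger distance. Treating the set $\{F<1/2\}$ separately, and using the inequalities of Cauchy--Schwarz and Markov on it, we get
\[
\|\sqrt{F'}-\sqrt F\|^2\le3\|F'-F\|^2+16\|F-1\|_{L_4}^4.
\]
The density $F$ is a product of at most $5g$ factors $f_0$. In standardized coordinates $F=O_{1/\sqrt3}F_3$, where $F_3$ is the same product with each $\lambda$ in (\ref{lag}) replaced by $3\lambda$. The bound (\ref{coef}) holds for these factors too. By Proposition \ref{p1}, $\|F-1\|_{L_4}^4\le\|F_3-1\|^4\le Cg^2u^8$. So the right-hand side of (\ref{L2}) also bounds the squared Hellinger distance.

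\emph{5. Summation.} Given the configuration before a round, the laws of $y$ before and after it are products over the triples and the untouched groups. There are at most $N2^i/g_i$ triples, and the squared Hellinger distance is subadditive over products. For the whole vector it is therefore at most
\[
CNu^4\,2^{i/2}\big(2^{-4i/5}+2^{-i}+2^{-3i/5}\big)\le CNu^4\,2^{-i/10}.
\]
Total variation distance is convex and does not exceed the Hellinger distance. So a round of stage $i$ changes the unconditional law of $y$ by at most $Cu^2N^{1/2}2^{-i/20}$. By (\ref{coef}), the initial law is within $Cu^2N^{1/2}$ of the law of $(1+u)^{1/2}\xi$. Summing over the rounds completes the proof. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{l7}.} Let $N_1$ be the smallest power of two not less than $\max(1,\Lambda)$. Let $N$ be the largest power of two not exceeding $\min(k_0/N_1,\ \delta^2v^{-4})$; then $N\to\infty$. Put
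\[
h=\delta^{-1}\big(v(k/(NN_1))^{1/2}+v^{-7/4}\big).
\]
By (\ref{ord}),
\begin{equation}\label{h}
v^2h\le C\delta^{-2}v^5(k/N_1)^{1/2}+o(1)\le C\delta^{-2}\Lambda+o(1)=o(\sigma).
\end{equation}

\emph{1. The prior.} Cut each of the ranges $\mathcal I_0=(0,k_0]$ and $\mathcal I_i=(2^{i-1}k_0,2^ik_0]$, $i\ge1$, into $N_1$ equal segments. Independently on each segment $J$ take the vector $\eta_J$ of Lemma \ref{l6}, with $u_0=3v$ and $M=|J|/N$. The sums $D_l=\sum_{j\le l}(\eta_j^2-1)$ vanish at the ends of the segments. For $J\subset\mathcal I_i$ consider the event
\begin{equation}\label{good}
\min_{l\in J}D_l\ge-2^ih,\qquad|J|^{-1}\sum_{l\in J}D_l\le2^ih.
\end{equation}
The variables $X=\max_J(-D_l)$ and $X+|J|^{-1}\sum_JD_l$ are nonnegative. By (\ref{sim}) their means are at most $C\delta2^{i/2}h$. So (\ref{good}) fails with probability at most $C\delta2^{-i/2}$. From now on each $\eta_J$ is conditioned on (\ref{good}). Then $\sum_{\mathcal I_i}|D_l|\le3\cdot2^ih\,|\mathcal I_i|$.

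Let $l\ge k_0$ and $l+1\in\mathcal I_i$. We have
\[
\sum_{j>l}\tau_j(\eta_j^2-1)=-\tau_{l+1}D_l+\sum_{j>l}(\tau_j-\tau_{j+1})D_j.
\]
By (\ref{tau}) and (\ref{good}), the first term on the right and the modulus of the second are at most $Cvh2^{-2ri}$. Also $\sum_{j>l}\tau_j\asymp kv2^{-2ri}$ and $D_{k_0}=0$. So, with $\vartheta=Ch/k$,
\[
\sum_{j>l}\tau_j\eta_j^2\le(1+\vartheta)\sum_{j>l}\tau_j\quad(l\ge k_0),\qquad
\sum_{j>k_0}\tau_j\eta_j^2\ge(1-\vartheta)\sum_{j>k_0}\tau_j.
\]
In the same way, $|\sum_{j>k_0}\gamma_j^2(\eta_j^2-1)|\le Cv^2h$. By (\ref{h}), $\vartheta\sigma\to0$, and so $\vartheta\to0$.

Put $\tau_j'=v+2\vartheta R/k_0$ for $j\le k_0$, and $\tau'_j=\tau_j/(1+\vartheta)$ for $j>k_0$. Then $|\tau_j'-\tau_j|\le C\vartheta\tau_j$. Let $\pi$ be the law of the sequence $\theta_j=(\tau_j')^{1/2}\eta_j$. The last display gives
\[
\sum_{j>l}\theta_j^2\le b_{l+1}\quad(l\ge k_0),\qquad R\le\|\theta\|^2\le2R\le b_{k_0}.
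\]
Hence $\pi(Q)=1$. Moreover, $\pi$-almost surely,
\begin{equation}\label{D}
2\Delta(\theta)=\frac1{1+\vartheta}\sum_{j>k_0}\gamma_j^2(\eta_j^2-1)+\sum_j(1-q_j)(\tau_j'-\tau_j)\le Cv^2h.
\end{equation}

\emph{2. The likelihood ratio.} Under $\int\tP_\theta\,d\pi$ the segments are independent. We can represent $y$ as $(y'+\xi')/\sqrt2$, where
\[
y_j'=(2q_j^2\tau_j')^{1/2}\eta_j+(2q_j-1)^{1/2}\xi_j
\]
and $\xi,\xi'$ are independent standard normal sequences.

Fix $J\subset\mathcal I_i$ and put $u=3\max_J\tau_j\le Cv2^{-i}$. Since $2q_j^2\tau'_j/u\le2q_j-1$, the vector $y'_J$ can be obtained from $u^{1/2}\eta_J+\xi_J$ by rescaling the coordinates and adding independent Gaussian noise. The same operation turns $(1+u)^{1/2}\xi_J$ into independent centred normal variables with variances $1+2q_j^2(\tau_j'-\tau_j)$.

Taking account of the conditioning and of Lemma \ref{l6}, we find that the total variation distance from the law of $y_J'$ to the standard normal law is at most
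\[
C\delta2^{-i/2}+Cu^2N^{1/2}+C\vartheta\Big(\sum_J\tau_j^2\Big)^{1/2}\le C(\delta+\vartheta\sigma)2^{-i/2}\le C\delta2^{-i/2}.
\]
Let $g_J$ be the density of $y'_J$ with respect to the standard normal law, and let $\bar g_J=\min(1,g_J)$. Then $\E_0\bar g_J^{1/2}\ge\E_0\bar g_J\ge1-C\delta2^{-i/2}$. The density of $y_J$ is $O_{1/\sqrt2}\,g_J\ge e^{-W_J}$, where $W_J=-\log O_{1/\sqrt2}\,\bar g_J\ge0$. By Proposition \ref{p1}, for small $\delta$,
\[
\E_0W_J\le C\delta2^{-i/2},\qquad \sum_J\E_0W_J\le C\delta N_1\le C\delta(1+\Lambda).
\]

The measure $\int\tP_\theta\,d\pi$ is absolutely continuous with respect to $\PP_0$. By martingale convergence, its density is the product of the densities of the segments. So Lemma \ref{l1} and (\ref{D}) give
\[
\int\frac{d\PP_\theta}{d\PP_0}\,d\pi\ge\exp\Big\{T-I-Cv^2h-\sum_JW_J\Big\}.
\]
Take $W_1=Cv^2h+\sum_{J\subset\mathcal I_0}W_J$, and let $W_2$ be the sum of the remaining $W_J$. The lemma now follows from (\ref{h}). \qed

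\end{document}
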